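# How Large a Structure Can Hide in a Random Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $\Gamma$ is planted as an induced subgraph of $\mathcal G(n,q)$. We ask how many vertices $\Gamma$ can have if no test, even one that knows $\Gamma$, is to notice it. We find the answer to first order for $q=n^{-\alpha}$ and every $\alpha\in(0,1)$. It is $2\log(nq)/q$ for $\alpha<2/3$, and $d^\star(\alpha)/q$ for $\alpha\ge2/3$. The constant $d^\star$ solves an extremal problem for finite graphs whose tree counts are exactly Poisson. It equals $2/\alpha$ for $\alpha<4/5$, jumps down at $4/5$, and is $1+\Theta(1-\alpha)$ near $1$. A random structure is never optimal. Requiring connectivity costs nothing for $\alpha<4/5$, and costs a power of $n$ for $\alpha\ge6/7$. The main tool is a detection criterion for structures of subpolynomial degree, proved by showing that the second moment of the likelihood ratio, viewed as a polynomial, has no small complex zeros.

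## 1 Introduction

Planted problems are usually studied from the side of the observer. A structure, such as a clique or a tree, is fixed in advance, and one asks when it can be detected.

Huleihel [1] introduced a model in which an arbitrary graph is planted as an *induced* subgraph. One motivation was a group of agents who decide which of their members communicate and which do not. This suggests a question from the side of the agents: which topology should they choose, and how large can the group be before it becomes visible?

The question is specific to induced planting. This operation deletes edges as well as adding them, so a well-chosen topology can make the two effects cancel. We show that, in a sparse graph, the largest invisible structure is determined by how much cancellation is possible without creating a dense subgraph.

### 1.1 Problem Setup

Let $\Gamma=\Gamma_n$ be a graph on $k=k_n\le n$ vertices. The *subgraph ensemble* $\mathcal G(n,q,k,\Gamma)$ of [1] places $\Gamma$ in $[n]$ by a uniformly random injection. Pairs inside the image copy the edges and non-edges of $\Gamma$. Every other pair is an edge independently with probability $q$. The observer knows $\Gamma$ and tests
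$$\mathcal H_0:\mathsf G\sim\mathcal G(n,q)\qquad\text{vs.}\qquad\mathcal H_1:\mathsf G\sim\mathcal G(n,q,k,\Gamma).$$
The optimal Type I+II risk is $1-\mathsf{TV}$, where $\mathsf{TV}$ is the total variation distance between the two laws.

**Definition 1 (Covert and exposed structures).** The structure $\Gamma$ is *covert* if $\mathsf{TV}\to0$, and *exposed* if $\mathsf{TV}\to1$.

### 1.2 Connection to the Literature and Motivation

**Induced planting.** The statistical results of [1] concern nearly constant $q$, and other scalings are left open there. For $q=n^{-\alpha}$, the well-understood example is the independent set. It hides up to order $\min(q^{-1}\log n,\;n^{1/2}q^{-1/4})$; compare [1, Section 2.4]. The two terms cross at $\alpha=2/3$, an exponent that also governs concentration of the independence number [2]. We show that beyond this exponent polynomially larger structures can hide. Later work on the subgraph ensemble treats computational hardness at $q=1/2$ [3, 4] and recovery of a random pattern [5].

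**Union planting.** When $\Gamma$ is superimposed on the random graph, detection has been studied for trees [6] and for general graphs [7, 8]. There, counting edges exposes every structure with $\omega(n\sqrt q)$ edges. The work [9] removes this signal for matchings and spanning trees by adjusting the ambient density. In our problem the ambient density is fixed, and the structure itself must cancel a growing list of signals.

**Related work.** Ding and Du [10] showed that the threshold for testing correlation between sparse random graphs is set by the densest subgraph of $\mathcal G(k,d/k)$, whose density was found in [11]. The same obstruction limits a random structure here, and our designed structures pass it. The designs are sparse relatives of proportional graphs [12, 13]. Wee and Mao [14] applied the cluster expansion to the likelihood ratio of a planted matching. Chen and Li [15] deduce indistinguishability from low-degree bounds at constant average degree, after adding noise. Our criterion needs no noise, and it uses Barvinok's interpolation method [16].

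### 1.3 Main Contributions

- **A detection criterion.**

  **Question 1.** *Suppose that no piece of $\Gamma$ is rare in $\mathcal G(n,q)$. What else can reveal $\Gamma$?*

  For structures of subpolynomial degree, only finitely many signed subgraph counts can (Theorem 1).

- **The largest covert structure.**

  **Question 2.** *How many vertices can a covert structure have?*

  Theorem 2 gives the sharp answer, with a converse that covers all graphs. Theorem 3 describes the constant in it.

- **The price of connectivity.**

  **Question 3.** *Does the answer change if the group must be connected?*

  It is unchanged for $\alpha<4/5$, and it drops polynomially for $\alpha\ge6/7$ (Theorem 4).

### 1.4 Notation and Paper Organization

We write $v(H)$, $e(H)$ and $\mathsf{Aut}(H)$ for the number of vertices, the number of edges and the automorphism group of $H$, and $H_{ij}$ for its adjacency indicators. The maximum density $m(H)$ is the largest value of $e(H')/v(H')$ over nonempty subgraphs $H'$. The falling factorial is $(n)_v$, Euler's number is $\mathrm e$, and $\mathbb E_0,\mathbb E_1$ are expectations under the two hypotheses. Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open.

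## 2 Main Results

### 2.1 Statistical Limits for a Given Structure

As in [1], let
$$\mathsf D_H=\frac{(n)_{v(H)}}{|\mathsf{Aut}(H)|}\,q^{e(H)}(1-q)^{\binom{v(H)}2-e(H)}$$
be the expected number of induced copies of $H$ under $\mathcal H_0$. If $\mathsf D_H\to0$ for an induced subgraph $H$ of $\Gamma$, then searching for $H$ exposes $\Gamma$.

For a graph $F$ without isolated vertices, define the signed count
$$\mathsf S_F(H)=\sum_{\phi:V(F)\hookrightarrow V(H)}\ \prod_{ij\in E(F)}(H_{\phi(i)\phi(j)}-q).$$
Under $\mathcal H_0$, the statistic $\mathsf S_F(\mathsf G)$ has mean zero and variance
$$\sigma_F^2=|\mathsf{Aut}(F)|\,(n)_{v(F)}\,(q(1-q))^{e(F)}.$$
Under $\mathcal H_1$ its mean is $\mathsf S_F(\Gamma)$. Put $\mu_F=\mathsf S_F(\Gamma)/\sigma_F$.

**Theorem 1 (Detection criterion).** *Let $0<q=q_n\le1/2$ and fix $\epsilon\in(0,1)$. Suppose that $\Gamma$ has maximum degree at most $n^{o(1)}$, and that*
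$$\mathsf D_H\ge n^{\epsilon v(H)}\quad\text{for every induced subgraph $H$ of }\Gamma.\tag{1}$$
*Let $M$ be the maximum of $|\mu_F|$ over connected $F$ with $2\le v(F)\le\lceil4/\epsilon\rceil$. Then $\Gamma$ is covert if and only if $M\to0$. It is exposed if and only if $M\to\infty$, and in that case a polynomial-time test has vanishing risk.*

Under these assumptions there is therefore no hard phase.

### 2.2 The Largest Covert Structure

From now on $q=n^{-\alpha}$ with $\alpha\in(0,1)$ fixed, except in Section 3.1. For a tree $T$, let $\mathsf t(T,H)$ count the homomorphisms $T\to H$ that are injective on the neighborhood of each vertex. For paths, these are non-backtracking walks.

**Definition 2 (Poisson design).** A finite nonempty graph $H$ is a *$(d,r)$-design* if $\mathsf t(T,H)=v(H)\,d^{e(T)}$ for every tree $T$ with at most $r$ vertices.

A design has exactly the small tree densities that $\mathcal G(k,d/k)$ has in the limit. Set $r=\lfloor\alpha/(1-\alpha)\rfloor$. For $\alpha\ge2/3$, that is, for $r\ge2$, define
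$$d^\star(\alpha)=\sup\{d:\text{ some $(d,r)$-design $H$ has }m(H)<1/\alpha\}.$$

**Theorem 2 (Largest covert structure).** *Let*
$$k^\star=\begin{cases}2\log(nq)/q,&\alpha<2/3,\\ d^\star(\alpha)/q,&\alpha\ge2/3.\end{cases}$$
*For every fixed $\delta\in(0,1)$:*

*(a) There is a covert structure of bounded degree with $k\ge(1-\delta)k^\star$.*

*(b) No structure with $k\ge(1+\delta)k^\star$ is covert. If $\alpha\notin\{2/3,3/4,4/5,\dots\}$, every such structure is exposed.*

To compare with random structures, recall that $m(\mathcal G(k,d/k))$ converges in probability to a constant $\varrho(d)$ [11]. The function $\varrho$ is an increasing bijection of $[1,\infty)$, and for $d>1$ a densest subgraph has $\Omega(k)$ vertices with high probability [10, Propositions 2.1 and 2.3]. If $kq\to d>\varrho^{-1}(1/\alpha)$, a typical sample of $\mathcal G(k,q)$ is thus exposed by its densest subgraph.

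**Theorem 3 (The constant).**

*(a) For $2/3\le\alpha<4/5$, we have $d^\star(\alpha)=2/\alpha$.*

*(b) For $\alpha\ge4/5$, we have $d^\star(\alpha)<9/4$. Hence $d^\star$ jumps at $4/5$, where its left limit is $5/2$.*

*(c) For all $\alpha\ge2/3$, we have $d^\star(\alpha)>\varrho^{-1}(1/\alpha)\ge2/\alpha-1$.*

*(d) As $\alpha\to1$, we have $d^\star(\alpha)=1+\Theta(1-\alpha)$.*

Imitating the ambient model is therefore never optimal. It loses a logarithmic factor for $\alpha<2/3$, and a constant factor for $\alpha\ge2/3$.

### 2.3 Connected Structures

**Theorem 4 (Connected structures).**

*(a) For $\alpha<4/5$, the structure in Theorem 2(a) can be chosen connected.*

*(b) For $\alpha\ge6/7$, a connected covert structure on $k$ vertices exists if and only if $k=o(n^{1-\alpha/2})$.*

### 2.4 Further Discussion

The order $r$ comes from a comparison of scales. When $k\asymp1/q$, a wrong density of a $v$-vertex tree shifts its signed count by order $1/q$. The standard deviation of that count is of order $(n^vq^{v-1})^{1/2}$. The shift is visible exactly when $v\le\alpha/(1-\alpha)$.

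For connected structures, being smaller need not be safer. Let $2/3<\alpha<4/5$. Every connected structure with $n\sqrt q\ll k\le(2-\delta)/q$ satisfies $e(\Gamma)-q\binom k2\ge\delta k/2-1$, so the edge count exposes it. Yet connected covert structures with nearly $2/(\alpha q)$ vertices exist.

## 3 Proofs

### 3.1 Proof of Theorem 1

The first lemma holds for every $\Gamma$. It compares a polynomial with its derivatives, an idea familiar from Kane's work on anticoncentration [17].

**Lemma 1.** *Fix $F$. If $|\mu_F|\to\infty$, a polynomial-time test has vanishing risk. If $\Gamma$ is covert, then $\mu_F\to0$.*

*Proof.* The function $f=\mathsf S_F(\mathsf G)/\sigma_F$ is multilinear of degree $\ell=e(F)$ in the variables $(\mathsf G_{ij}-q)/\sqrt{q(1-q)}$. Let $W=\sum_B(\partial_Bf)^2$, where $B$ ranges over sets of at most $\ell$ variables. This statistic is computable in polynomial time, and $\mathbb E_0W=2^\ell$.

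Under $\mathcal H_1$, condition on the placement. Then $f$ becomes a polynomial $g$ in independent standardized variables. Let $\nabla^jg=(\partial_Bg)_{|B|=j}$ and $a_j=\mathbb E\|\nabla^jg\|^2$. By symmetry, $a_0=\mathbb E_1f^2$. By Parseval's identity,
$$\mathbb E\|\nabla^jg-\mathbb E\nabla^jg\|^2=\sum_{|A|>j}\binom{|A|}j\hat g(A)^2\le(j+1)a_{j+1}.$$

Suppose that $a_0\to\infty$. Put $K=a_0^{1/(\ell+1)}$, and choose $j\le\ell$ to maximize $K^ja_j$. Then $a_j\ge K$ and $a_{j+1}\le a_j/K$. By Chebyshev's inequality,
$$W\ge\|\nabla^jg\|^2\ge K/4$$
with probability $1-O(1/K)$. Under $\mathcal H_0$, the event $W\ge K/4$ has probability $O(1/K)$. Since $a_0\ge\mu_F^2$, this proves the first claim.

If $\Gamma$ is covert, the same argument along subsequences shows that $a_0=O(1)$. Cauchy–Schwarz then gives
$$|\mu_F|=|\mathbb E_1f-\mathbb E_0f|\le\sqrt{2\,\mathsf{TV}\,(a_0+1)}\to0.\qquad\square$$

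Let $\mathsf L$ be the likelihood ratio. It remains to show that $M\to0$ implies $\mathbb E_0\mathsf L^2\to1$, and that $M=O(1)$ implies $\mathbb E_0\mathsf L^2=O(1)$. The first conclusion gives $\mathsf{TV}\to0$. The second, applied along a subsequence, rules out $\mathsf{TV}\to1$.

We use three classical results.

- **Kotecký–Preiss [18].** Give finitely many polymers complex weights $w$, positive sizes $|\gamma|$, and a symmetric reflexive incompatibility relation $\not\sim$. Suppose that $\sum_{\gamma'\not\sim\gamma}|w(\gamma')|\mathrm e^{|\gamma'|}\le|\gamma|$ for all $\gamma$. Then the sum of $\prod w(\gamma)$ over pairwise compatible families is nonzero.
- **Lee–Yang [19].** For $0<\theta\le1$, all zeros of $\sum_s\binom Ns\theta^{s(N-s)}z^s$ have modulus one.
- **Szegő [20].** If $\sum_s\binom Nsa_sz^s$ has no zeros in $|z|<R$ and $\sum_s\binom Nsb_sz^s$ has none in $|z|<R'$, then $\sum_s\binom Nsa_sb_sz^s$ has none in $|z|<RR'$.

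Let $2\le\Delta=n^{o(1)}$ bound the degrees of $\Gamma$, and put $J=\lceil4/\epsilon\rceil$.

**Step 1: counting embeddings.** From $1\le\mathsf D_\Gamma\le n^k(1-q)^{\binom k2}$ we get
$$kq\le1+2\log n.\tag{2}$$
For a connected graph $H$ with $v$ vertices, let $I(H)$ count its induced embeddings in $\Gamma$. We claim that, uniformly in $H$,
$$I(H)\le n^{(1-\epsilon+o(1))v}q^{e(H)}.\tag{3}$$

Assume $I(H)>0$. Each vertex lies in at most $(\mathrm e\Delta)^v$ connected $v$-sets. A greedy choice therefore yields $t\ge1$ disjoint, mutually nonadjacent induced copies of $H$, with
$$I(H)\le t\,|\mathsf{Aut}(H)|\,v(\Delta+1)(\mathrm e\Delta)^v.$$
Their union has $t!\,|\mathsf{Aut}(H)|^t$ automorphisms. Applying (1) to the union gives $t\,|\mathsf{Aut}(H)|\le\mathrm e\,n^{(1-\epsilon)v}q^{e(H)}$, and (3) follows. In particular, $k\le n^{1-\epsilon+o(1)}$.

**Step 2: disconnected counts.** Fix a connected graph $C$ with $v\ge2$ vertices. Let $R_C(i)$ be the sum of the absolute values of those terms of $\mathsf S_C(\Gamma)$ whose injection uses the vertex $i$. We claim that $\|R_C\|_2=o(\sigma_C)$.

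Group the injections by the preimage $u$ of $i$ and by the graph $H$ that they pull back from $\Gamma$ to $V(C)$. There are $O(1)$ groups. Let $H_1\ni u,H_2,\dots,H_c$ be the components of $H$, and let $b=|E(C)\setminus E(H)|$. Then $b\ge c-1$ and $b+e(H)\ge e(C)$.

The group contributes at most $q^bI_i\prod_{l\ge2}I(H_l)$ to $R_C(i)$, where $I_i\le\Delta^v$ counts induced embeddings of $H_1$ that send $u$ to $i$. Also $I(H_l)\le k\Delta^v$. By (2) and (3), the squared norm of this contribution is at most
$$n^{o(1)}q^{2b}k^{c-1}\prod_{l\ge1}I(H_l)\le n^{(1-\epsilon)v+o(1)}q^{e(C)}=o(\sigma_C^2).$$

Now let $F$ have at most $J$ vertices and components $C_1,\dots,C_j$. In $\mathsf S_F(\Gamma)$, write the disjointness constraint as
$$\prod_{a<b}\big(1-\mathbf 1[\text{the images of $C_a$ and $C_b$ meet}]\big)$$
and expand. Each term is indexed by a graph on $[j]$, and it factors over the components of that graph.

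A singleton $\{a\}$ gives the factor $\mu_{C_a}\sigma_{C_a}$. For a larger component, take absolute values and keep only the constraints of a spanning tree. Summing out a leaf $a$ costs at most $J\|R_{C_a}\|_\infty$. The last two nodes $a,b$ cost at most $\|R_{C_a}\|_2\|R_{C_b}\|_2$. The factor is thus $o(\prod\sigma_{C_a})$, the product being over the component. Since $\sigma_F\asymp\prod_{a\le j}\sigma_{C_a}$, we obtain
$$|\mu_F|\le O(M^j)+o\big((1+M)^j\big).\tag{4}$$

**Step 3: the second moment as a polynomial.** Parseval's identity gives $\mathbb E_0\mathsf L^2=1+\sum_F\mu_F^2$, summed over isomorphism types of nonempty graphs without isolated vertices. Define
$$\Phi(\lambda)=1+\sum_F\mu_F^2\,(n)_{v(F)}\lambda^{v(F)}.$$
This polynomial has degree at most $k$, and $\mathbb E_0\mathsf L^2\le\Phi(\lambda_0)$ for $\lambda_0=1/(n-k)$.

For $U\subseteq[k]$ and an injection $\phi:U\to[k]$, put
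$$\kappa_{ij}=\frac{(\Gamma_{ij}-q)(\Gamma_{\phi(i)\phi(j)}-q)}{q(1-q)}.$$
Expand the squares $\mu_F^2$, and exclude isolated vertices by inclusion–exclusion. This gives
$$\Phi(\lambda)=\sum_{U,\phi}\lambda^{|U|}\sum_{S\subseteq U}(-1)^{|U\setminus S|}\prod_{\{i,j\}\subseteq S}(1+\kappa_{ij}).$$
The factor $1+\kappa_{ij}$ equals $1/q$, $0$ or $1/(1-q)$, according as two, one or none of the two pairs are edges.

Call $(U,\phi,S)$ *valid* if $\phi$ maps $\Gamma[S]$ isomorphically onto $\Gamma[\phi(S)]$. With $\eta=(1-q)/q$, set
$$Z(x,y)=\sum_{(U,\phi,S)\text{ valid}}x^{|S|}y^{|U\setminus S|}\eta^{e(\Gamma[S])}.$$
If $Z(z\lambda,-\lambda)=\sum_sp_sz^s$, then
$$\Phi(\lambda)=\sum_sp_s(1-q)^{-\binom s2}.\tag{5}$$

**Step 4: $Z(x,y)\ne0$ for $|x|,|y|\le n^{-1+\epsilon/2}$.** We write $Z$ as a polymer partition function with two kinds of polymers.

- An induced embedding of a connected graph $\Gamma[C]$ into $\Gamma$ has size $|C|$ and weight $x^{|C|}\eta^{e(\Gamma[C])}$.
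- A single assignment $i\mapsto j$, representing a point of $U\setminus S$, has size one and weight $y$.

Compatible polymers have disjoint domains and disjoint images. For two polymers of the first kind, we also require that no edge joins their domains or their images.

By (3), the sum of $|w(\gamma)|\mathrm e^{|\gamma|}$ over polymers whose domain contains a given vertex is at most
$$\mathrm ek|y|+\sum_{v\ge1}(\mathrm e^2\Delta|x|)^vn^{(1-\epsilon+o(1))v}\le n^{-\epsilon/2+o(1)}.$$
By symmetry the same bound holds for images. A polymer incompatible with $\gamma$ must meet the closed neighborhood of the domain of $\gamma$ in its domain, or that of the image of $\gamma$ in its image. These neighborhoods have total size at most $2(\Delta+1)|\gamma|$. Hence the Kotecký–Preiss condition holds for large $n$.

**Step 5: $\Phi(\lambda)\neq0$ for $|\lambda|\le R:=n^{-1+\epsilon/4}$.** Let $N=\lceil1/q\rceil$. For $|x|,|y|\le100R$, the polynomial $t\mapsto Z(tx,ty)$ has degree at most $k$ and equals one at zero. By Step 4 it has no zeros in $|t|\le n^{\epsilon/4}/100$. Factoring it and using (2), we get
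$$\big|\log|Z(x,y)|\big|=O(kn^{-\epsilon/4})=o(N).\tag{6}$$

Cauchy's estimate now gives $|p_s|\le\mathrm e^{o(N)}100^{-s}$. On $|z|\le20$, the tail $\sum_{s>N}p_sz^s$ has modulus at most $\mathrm e^{o(N)}5^{-N}$. By (6), the truncation $\sum_{s\le N}p_sz^s$ has no zeros in this disc.

By Lee–Yang with $\theta=\sqrt{1-q}$, the zeros of $\sum_s\binom Ns(1-q)^{-\binom s2}z^s$ have modulus $(1-q)^{(N-1)/2}\ge1/2$. By Szegő's theorem,
$$Q(z)=\sum_{s\le N}p_s(1-q)^{-\binom s2}z^s$$
has no zeros in $|z|<10$. Therefore $|Q(1)|\ge|p_0|(9/10)^N\ge2^{-N}$.

It remains to bound the terms of (5) with $s>N$. The sum over $U\setminus S$ and its assignments has modulus at most $\mathrm e^{k^2R}=\mathrm e^{o(N)}$. A pair of $s$-sets that both induce $H$ contributes
$$|\mathsf{Aut}(H)|\,|\lambda|^s\eta^{e(H)}(1-q)^{-\binom s2}=\frac{|\lambda|^s(n)_s}{\mathsf D_H}\le n^{-3\epsilon s/4}.$$
There are at most $(\mathrm ek/s)^{2s}\le(\mathrm ekq)^{2s}$ such pairs. By (2), the terms with $s>N$ total at most $n^{-\epsilon N/2}<2^{-N}$ in modulus. Thus $\Phi(\lambda)\ne0$.

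**Step 6: interpolation.** Write $\Phi(\lambda)=\prod_{j\le k}(1-\zeta_j\lambda)$. By Step 5, $|\zeta_j\lambda_0|\le2n^{-\epsilon/4}$. Hence
$$\log\Phi(\lambda_0)=-\sum_{l=1}^J\frac1l\sum_j(\zeta_j\lambda_0)^l+O\big(kn^{-\epsilon(J+1)/4}\big),$$
and the error is $o(1)$. By Newton's identities, the main term is a fixed polynomial without constant term in the quantities
$$(n)_v\lambda_0^v\sum_{v(F)=v}\mu_F^2,\qquad v\le J.$$
By (4), these tend to zero if $M\to0$, and they are bounded if $M=O(1)$. This proves Theorem 1. $\square$

### 3.2 Proof of Theorem 2

#### Lifts and approximate designs

Integrating over level sets shows that every $g:V(H)\to[0,\infty)$ satisfies
$$\sum_{uv\in E(H)}\min(g(u),g(v))\le m(H)\sum_vg(v).\tag{7}$$

An *$N$-lift* of $H$ replaces each vertex by a fiber of $N$ vertices, and each edge by a perfect matching between fibers. It multiplies every $\mathsf t(T,H)$ by $N$, preserves degrees, and does not decrease the girth. It also preserves $m$. Indeed, given a vertex set of the lift, apply (7) with $g(v)$ equal to the number of its vertices in the fiber of $v$.

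Every graph has lifts of arbitrarily large girth. A random 2-lift has, in expectation, as many cycles of the original shortest length as $H$, while the trivial 2-lift has twice as many. So some 2-lift has fewer, and we can iterate. When the girth exceeds $v(T)$, the number $\mathsf t(T,H)$ counts induced embeddings.

Let $\mathcal T$ be the set of trees with at most $r$ vertices, including the single vertex. Write
$$\mathbf t(H)=(\mathsf t(T,H))_{T\in\mathcal T},\qquad\mathbf p(d)=(d^{e(T)})_{T\in\mathcal T}.$$
The next lemma turns approximate designs, possibly of unbounded degree, into exact ones.

**Lemma 2.** *Let $r\ge3$, $\rho>1$ and $d>0$. Suppose that a sequence of graphs $H$ satisfies $m(H)\le\rho+o(1)$ and $\mathbf t(H)/v(H)\to\mathbf p(d)$. Then, for every rational $d'\in(0,d)$, there is a $(d',r)$-design with maximum density less than $\rho$.*

*If, in addition, each $T\in\mathcal T$ occurs $\Omega(v(H))$ times as a component of $H$, such a design also exists for some $d'>d$.*

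*Proof.* Passing to lifts, we may assume that the girth tends to infinity. Put $k=v(H)$, let $T_*=K_{1,r-1}$, and let $\mathbf e_*$ be the corresponding coordinate vector. The star counts give $\sum_v\deg_v^{r-1}=O(k)$.

*(i) Large degrees matter only for $T_*$.* Let $\beta=1/(2r)$. We claim that, for $T\in\mathcal T\setminus\{T_*\}$, only $O(kK^{-\beta})$ embeddings of $T$ use a vertex of degree above $K$. Root each such embedding at an image vertex $v$ of largest degree.

If $e(T)\le r-2$, the count is $O(\sum_{\deg_v>K}\deg_v^{r-2})=O(k/K)$.

Otherwise $T$ is not a star, so the root has a neighbor in $T$ that is not a leaf. The count is then at most a constant times
$$\sum_{\deg_v>K}\ \sum_{u\sim v,\ \deg_u\le\deg_v}\deg_u\deg_v^{r-3}.$$
Terms with $\deg_u\le\deg_v^{1-\beta}$ total $O(kK^{-\beta})$. In any other term both degrees exceed $\sqrt K$, and the term is at most $\deg_v^{r-2}\le\deg_u^{r-3/2}$. By (7), these terms total
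$$O\Big(\sum_{\deg_w>\sqrt K}\deg_w^{r-3/2}\Big)=O(kK^{-1/4}).$$

*(ii) Deleting $o(k)$ edges makes $m<\rho$.* Given $\tau>0$, choose positive integers $a,b$ with $0\le b\rho-a\le\tau$. Give each edge $b$ tokens and each vertex $a$ slots. By the deficiency form of Hall's theorem, all but
$$\max_S\big(b\,e(H[S])-a|S|\big)\le(\tau+o(1))k$$
tokens can be put in distinct slots at endpoints of their edges. Delete every edge that has an unplaced token. The remaining graph has $m\le a/b\le\rho$.

Call $S$ *tight* if it now spans exactly $\rho|S|$ edges. Edge counts are supermodular, so tight sets are closed under intersection. The minimal nonempty tight sets are therefore disjoint. Each contains a cycle, so there are $o(k)$ of them. Deleting one edge in each gives $m<\rho$.

Let $\tau\to0$ slowly, and call the resulting graph $H'$. By (i), the deletions change the count of each $T\ne T_*$ by $o(k)$. Along a subsequence, therefore,
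$$\mathbf t(H')/k\to\mathbf p(d)-\theta\mathbf e_*\quad\text{for some }\theta\ge0.$$

*(iii) Convexity.* Let $\mathcal C$ be the convex cone generated by the vectors $\mathbf t(B)$ of graphs with $m(B)<\rho$. We show that $\mathbf p(d')$ is interior to $\mathcal C$. It suffices to prove $\ell(\mathbf p(d'))>0$ for each nonzero linear functional $\ell$ that is nonnegative on $\mathcal C$. Since $\mathbf t(K_{1,N})/N^{r-1}\to\mathbf e_*$, we have $\ell(\mathbf e_*)\ge0$.

Form $H''$ by keeping each vertex of $H'$ independently with probability $p=d'/d$. Then
$$\mathbb E\,\mathbf t(H'')/(pk)\to\mathbf p(d')-\theta p^{r-1}\mathbf e_*.$$
By (i), for some constant $K$, each $T\ne T_*$ has $\Omega(k)$ copies in $H'$ whose vertices all have degree at most $K$. Each copy becomes a component of $H''$ with probability at least $p^r(1-p)^{rK}$.

The function $\ell\circ\mathbf t$ is additive over components of $H''$ and nonnegative on each. So $\ell(\mathbf p(d'))>0$ whenever $\ell(\mathbf t(T))>0$ for some $T\ne T_*$.

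Otherwise $\ell$ vanishes on all $\mathbf t(T)$ with $T\ne T_*$. These vectors form a triangular basis of the hyperplane on which the $T_*$-coordinate is zero. Then $\ell$ is a positive multiple of that coordinate, and again $\ell(\mathbf p(d'))>0$.

Under the additional hypothesis, the required components are already present in $H'$. The argument then works with $p=1$. So $\mathbf p(d)$ is interior, and $\mathbf p(d')\in\mathcal C$ for some rational $d'>d$.

Finally, by Carathéodory's theorem, a rational point of $\mathcal C$ is a nonnegative rational combination of generators. Clearing denominators and taking a disjoint union gives the design. $\square$

#### Achievability

Let $\Gamma$ have maximum degree at most $\Delta=O(1)$, with $kq=O(\log n)$. We first record two estimates.

Let $H$ be an induced subgraph with $v$ vertices and components $H_1,\dots,H_c$. Then $|\mathsf{Aut}(H)|\le k^c\Delta^v$, so
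$$\mathsf D_H\ge n^{-o(1)\,v}(1-q)^{kv/2}\prod_ln^{v(H_l)-\alpha(e(H_l)+1)}.\tag{8}$$

Next, let $F$ be a fixed connected graph with $v$ vertices and $e$ edges, where $v$ is less than the girth of $\Gamma$. Under any injection, the edges of $F$ sent to edges of $\Gamma$ lie in a spanning tree of $F$. Each edge outside that tree has weight $q$ in absolute value. Summing over spanning trees gives
$$|\mathsf S_F(\Gamma)|=O\big(k(1+kq)^{v-1}q^{e-v+1}\big),\qquad\mu_F^2\le n^{o(1)}q^{e-v}(nq)^{-v}.\tag{9}$$
Thus $\mu_F\to0$, except possibly when $F$ is a tree with $v\le r$.

*Case $\alpha<2/3$.* Let $\Gamma$ be the path on $\lceil(1-\delta)k^\star\rceil$ vertices. By (8), $\mathsf D_H\ge n^{(\delta(1-\alpha)-o(1))v(H)}$. Since $r\le1$, (9) gives $M\to0$, and Theorem 1 shows that $\Gamma$ is covert.

*Case $\alpha\ge2/3$.* Take a $(d,r)$-design $B$ with $m(B)<1/\alpha$ and $d>(1-\delta)d^\star$. Define $\epsilon$ by $3\epsilon=1-\alpha\max(1,m(B))$. After lifting, we may assume that $B$ has girth above $\max(r,\lceil4/\epsilon\rceil)$. Let $\Gamma$ be any lift of $B$ with $k=d/q+O(1)$ vertices.

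Each component $H_l$ in (8) is a tree or has at least $1/\epsilon$ vertices. In both cases its exponent is at least $2\epsilon v(H_l)$. Hence (1) holds.

A forest with at most $r$ vertices, $c$ components and $e'$ edges has $k^cd^{e'}+O(k^{c-1})$ injective homomorphisms into $\Gamma$. For a tree $T\in\mathcal T$ with at least one edge, expanding the signed count over spanning forests therefore gives
$$\mathsf S_T(\Gamma)=k(d-kq)^{e(T)}+O(1)=O(1).$$
Since $\sigma_T\to\infty$, we get $\mu_T\to0$. Together with (9), this gives $M\to0$, so $\Gamma$ is covert.

#### Converse

*Case $\alpha<2/3$.* Put $q'=q/(1-q)$ and $e=e(\Gamma)$. Note that $kq'\ge1$. The number $k!/|\mathsf{Aut}(\Gamma)|$ of labeled copies of $\Gamma$ on $[k]$ is at most $k^{2e}/e!$. If $e\le k$, this gives
$$\binom nk\frac{k!}{|\mathsf{Aut}(\Gamma)|}\,q'^e\le\Big(\frac{\mathrm en}k\Big)^k(kq')^k\mathrm e^k=(\mathrm e^2nq')^k.$$
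If $e>k$, the left side is at most $(nq')^k$. In both cases,
$$\mathsf D_\Gamma\le\big(\mathrm e^2nq'\mathrm e^{-q(k-1)/2}\big)^k\to0,$$
so $\Gamma$ is exposed.

*Case $\alpha\ge2/3$.* We show that a structure that hides must be an approximate design.

**Lemma 3.** *Let $\alpha\ge2/3$ and $kq=\Omega(1)$. Suppose either that $\Gamma$ is covert, or that $\mathsf{TV}$ is bounded away from one and $\alpha/(1-\alpha)$ is not an integer. Then $m(\Gamma)\le1/\alpha+o(1)$. Moreover, along a subsequence, $kq\to d\le2/\alpha$ and $\mathbf t(\Gamma)/k\to\mathbf p(d)$.*

*Proof.* Every subgraph $H$ of $\Gamma$ appears under $\mathcal H_0$ with probability at least $1-\mathsf{TV}$. Hence $n^{v(H)}q^{e(H)}=\Omega(1)$, which gives the bound on $m(\Gamma)$.

Let $F$ have at most $r$ vertices, none isolated, and $c\ge1$ components of orders $v_1,\dots,v_c$. Then
$$\sigma_F^2=O\Big(q^{-2c}\prod_ln^{v_l-\alpha(v_l+1)}\Big).$$
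The exponents of $n$ are nonpositive, and they are negative when $\alpha/(1-\alpha)$ is not an integer. Lemma 1 gives $\mu_F=o(1)$ under the first hypothesis and $\mu_F=O(1)$ under the second. In either case,
$$\mathsf S_F(\Gamma)=o(q^{-c}).\tag{10}$$
For a single edge, this reads $q\binom k2=e(\Gamma)+o(1/q)$. So $kq\le2/\alpha+o(1)$, and we may assume that $kq\to d$.

Now let $C$ be connected with at most $r$ vertices. Its number of injective homomorphisms into $\Gamma$ is
$$\sum_{F}q^{e(C)-e(F)}\,(k-v(F))_{v(C)-v(F)}\,\mathsf S_F(\Gamma),$$
where $F$ ranges over the graphs formed by subsets of $E(C)$, and $\mathsf S_\emptyset=1$. If $F$ has $c\ge1$ components, connectivity of $C$ gives
$$e(C)-e(F)\ge v(C)-v(F)+c-1.$$
By (10), its term is $o(k)$. The count is therefore $q^{e(C)}(k)_{v(C)}+o(k)$. This equals $kd^{e(C)}+o(k)$ for a tree, and it is $o(k)$ otherwise.

A locally injective homomorphism from a tree is either injective or has a cycle in its image. Hence $\mathbf t(\Gamma)/k\to\mathbf p(d)$. $\square$

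If Theorem 2(b) failed, Lemma 3 would apply along a subsequence and give $d\ge(1+\delta)d^\star$. But $d\le d^\star$, by Lemma 2 when $r\ge3$ and by Theorem 3(a) when $r=2$. This is a contradiction, because $d^\star>0$ by Theorem 3(c). The proof of Theorem 3 below does not use Theorem 2. $\square$

### 3.3 Proof of Theorem 3

Let $X$ be the degree of a uniformly random vertex of a $(d,r)$-design. The star counts give $\mathbb E(X)_j=d^j$ for $j<r$. In particular, $d\le2m$, so $d^\star\le2/\alpha\le3$.

**(a)** Here $r\le3$. Fix a rational $d\in(2,2/\alpha)$ and a large integer $\ell$. Put
$$b=(d-2)^2+2,\qquad y=\frac b{\ell+1-b},\qquad\theta=(d-2)(1+y).$$
For large $\ell$, we have $\theta+y/\ell<1$ and $1+\theta/2<1/\alpha$. Choose $N$ so that $\theta N\ge4$ is an even integer and $yN/\ell$ is an integer.

Take a cycle of length $N$, and mark vertex $i$ when $\lfloor\theta(i+1)\rfloor>\lfloor\theta i\rfloor$. Join the marked vertices by a perfect matching of chords. Then attach $\ell$ leaves to each of $yN/\ell$ unmarked vertices. The resulting graph is connected and has $N(1+y)$ vertices. Its degrees satisfy
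$$\sum_v\deg_v=N(2+\theta+2y)=dN(1+y),$$
$$\sum_v(\deg_v)_2=N\big(2+4\theta+y(\ell+3)\big)=d^2N(1+y).$$
It is therefore a $(d,3)$-design.

An arc with $t$ vertices has at most $\theta t+1$ marks. So a proper subset $S$ of the cycle that consists of $c$ arcs spans at most
$$|S|-c+(\theta|S|+c)/2\le(1+\theta/2)|S|$$
edges. The whole cycle satisfies the same final bound, and each leaf adds at most one edge. Thus $m\le1+\theta/2<1/\alpha$. Letting $d\uparrow2/\alpha$ proves (a).

**(b)** Here $r\ge4$ and $m<5/4$. Let $p_j=\mathbb P(X=j)$. The polynomial $(X-2)(X-4)(X-5)$ is nonnegative at all integers $X\ge2$. Taking its expectation gives
$$d^3-8d^2+28d-40\ge-40p_0-12p_1.$$
Removing the vertices of degree at most one shows that $d/2\le\frac54(1-p_0-p_1)+p_1$. Equivalently, $24d\le60-60p_0-12p_1$. Combining the two inequalities, we obtain
$$d^3-8d^2+4d+20\ge0.$$
This polynomial is decreasing on $[2,5/2]$ and equals $-7/64$ at $9/4$. Hence $d^\star<9/4$.

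**(c)** Let $d_0=\varrho^{-1}(1/\alpha)$. The standard laws of large numbers for tree counts and tree components show that typical samples of $\mathcal G(k,d_0/k)$ satisfy all hypotheses of Lemma 2, with $\rho=1/\alpha$ and order $\max(r,3)$. Hence $d^\star>d_0$.

A densest subgraph of such a sample has $\Omega(k)$ vertices, minimum degree at least two, and average degree $2/\alpha+o(1)$. By Alon, Hoory and Linial [21], a graph with $v$ vertices, minimum degree at least two and average degree $\bar d$ has at least $v\bar d(\bar d-1)^{t-1}$ non-backtracking walks of length $t$. The whole sample has $(1+o(1))kd_0^t$ such walks. Letting $k\to\infty$ and then $t\to\infty$ gives $d_0\ge2/\alpha-1$.

**(d)** The lower bound follows from (c). For the upper bound, let $r\ge5$ and $t=\lfloor(r-1)/4\rfloor$. Consider a $(d,r)$-design on $k$ vertices with $d>1$ and $m<1/\alpha$.

For adjacent $v,u$, let $N_a(v,u)$ count non-backtracking walks of length $a$ from $u$ whose first step is not to $v$, with $N_0=1$. Set
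$$x_{vu}=\frac1t\sum_{a=0}^{t-1}d^{-a}N_a(v,u).$$
Since $N_{a+1}(u,v)=\sum_{w\sim v,\,w\ne u}N_a(v,w)$, we have
$$x_{uv}\le\frac1t+\frac1d\sum_{w\sim v,\,w\ne u}x_{vw}.$$

Let $s_j=s_j(v)$ be the elementary symmetric polynomials of $(x_{vw})_{w\sim v}$. Let $s_j'$ be those obtained by omitting $u$. Then $s_3=x_{vu}s_2'+s_3'\le s_1s_2'$ and $x_{vu}s_1'=s_2-s_2'$. Therefore
$$x_{uv}x_{vu}\le g(v):=\frac1d\Big(s_2-\frac{s_3}{s_1}\Big)+\frac{s_1}t,\tag{11}$$
where $0/0=0$. By symmetry, the product is also at most $g(u)$.

The following sums are combinations of counts of trees with at most $4t$ edges. The design property gives
$$\sum_{uv\in E}x_{uv}x_{vu}=\frac{kd}2,\qquad\sum_vs_j=\frac{kd^j}{j!}\quad(j\le4).$$
Also $s_1s_3=4s_4+\sum_{u\sim v}x_{vu}^2s_2'$. Classify the pairs of walks in $x_{vu}^2$ by the length $i$ of their longest common initial segment. The associated tree has $i$ fewer edges, so
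$$\sum_vs_1s_3\le\frac{kd^4}6+\frac{kd^3}2\sum_{i\ge0}d^{-i}=\frac{kd^4(d+2)}{6(d-1)}.$$
By Cauchy–Schwarz,
$$\sum_v\frac{s_3}{s_1}\ge\frac{(\sum_vs_3)^2}{\sum_vs_1s_3}\ge\frac{kd^2(d-1)}{6(d+2)}.$$
Substituting these estimates into (7) and (11) yields
$$\frac{d-1}{3(d+2)}\le1-\alpha+\frac2t.$$
Since $d\le3$ and $1/t=O(1-\alpha)$, this proves (d). $\square$

### 3.4 Proof of Theorem 4

**(a)** For $\alpha<2/3$, the structure in Section 3.2 is a path. For $2/3\le\alpha<4/5$, use the connected design from the proof of Theorem 3(a). A component of a lift of large girth is again a lift of large girth, and it contains a cycle. This component has a connected $N$-lift for every $N$: use a cyclic shift on one edge of a cycle, and the identity matching on all other edges. The achievability proof applies to these lifts.

**(b)** Note that $n^{1-\alpha/2}=n\sqrt q$. Let $\Gamma$ be a path with $k=o(n\sqrt q)$, so that $kq\to0$. Then (8) gives (1), and the first bound in (9) gives $|\mu_F|=O(k/(n\sqrt q))\to0$. By Theorem 1, the path is covert.

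Conversely, suppose that $\Gamma$ is connected and covert, with $k=\Omega(n\sqrt q)$ along a subsequence. Lemma 1 for a single edge gives
$$q\binom k2=e(\Gamma)+o(k)\ge(1-o(1))k.$$
So Lemma 3 applies. Since $r\ge6$, the first five factorial moments of the degree distribution converge, along a further subsequence, to those of $Y\sim\mathrm{Poisson}(d)$ for some $d\le7/3$.

The polynomial $\psi(x)=(x-1)(x-3)^2(x-6)^2$ is nonnegative at every degree that occurs in $\Gamma$. Hence
$$0\le\mathbb E\psi(Y)=d^5-9d^4+46d^3-154d^2+324d-324.$$
At $d=5/2$ this polynomial equals $-373/32$. Moreover,
$$\mathrm e^d\,\mathbb E\psi(Y)=\psi(0)+\sum_{j\ge1}\psi(j)\frac{d^j}{j!}$$
is increasing in $d$. So $\mathbb E\psi(Y)<0$ for all $d\le5/2$, a contradiction. $\square$

## 4 Conclusion and Outlook

We determined the size of the largest structure that can be planted invisibly as an induced subgraph of $\mathcal G(n,n^{-\alpha})$. Paths are optimal to first order for $\alpha<2/3$, and lifts of Poisson designs are optimal to first order for $\alpha\ge2/3$.

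Several questions remain. For $\alpha\ge4/5$, our description of $d^\star$ is variational, and we have no closed form. New constraints enter at each $\alpha=r/(r+1)$, so one may ask whether $d^\star$ jumps at all of these points with $r\ge4$. Theorem 4 places the collapse for connected structures in $[4/5,6/7]$ but does not locate it exactly. It would also be useful to have a version of Theorem 1 for structures of polynomial degree. Finally, the same design problem can be posed against polynomial-time observers, who cannot in general search for a dense subgraph.
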